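# The Shape of the Prediction Set: Minimax Rates for Conformal Robustness Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Robustness Control (CRC) trains a prediction set under the constraint that the induced decision respects its risk certificate, with no requirement of coverage. Its existing theory treats boxes, polyhedra and ellipsoids alike. We ask whether the shape affects what can be learned, and we answer this for convex decision problems with a nonvanishing linear dependence on the label. Robustness control is learnable for all such problems and all totally bounded models *if and only if the shape has no corners*. For $\beta$-Hölder models of $p>\beta/2$ covariates, we determine the minimax error of every convex shape up to constants, in terms of one geometric modulus. CRC with a vanishing slack attains it. Ellipsoids are optimal, with rate $n^{-\beta/(\beta+2p)}$, yet they are polynomially slower than learning under a coverage constraint. With boxes, on a fixed portfolio problem with $q$ assets, the robustness of CRC converges to $1-\alpha^{1/q}$ instead of $1-\alpha$.

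## 1 INTRODUCTION

A risk-averse decision-maker who observes covariates $X$ must often act before the label $Y\in\mathbb R^q$ is revealed. Together with a decision $z(X)$, such a decision-maker reports a *risk certificate* $r(X)$ for the loss $\phi$. The certificate should be small on average and should satisfy
$$\mathbb P\{\phi(Y,z(X))\le r(X)\}\ge1-\alpha. \tag{1}$$

Conditional robust optimization (Chenreddy et al., 2022) obtains both objects from a prediction set $U=\mathcal U(X)$:
$$z_U\in\arg\min_{z\in\mathcal Z}\max_{y\in U}\phi(y,z),\qquad r_U=\max_{y\in U}\phi(y,z_U).\tag{2}$$
If the set covers $Y$ with probability $1-\alpha$, then (1) holds, often with room to spare. Hu et al. (2026) therefore proposed CRC, which trains the set directly under an empirical version of (1).

Dropping coverage changes the statistical problem. A small change in a set moves its boundary only slightly, but it can change the induced decision completely. For example, a box leads an investor to hold only the asset with the best lower endpoint, however narrow its lead. Hu et al. exclude such jumps by assuming that the decision is Lipschitz in the model parameter. We ask instead: *which shapes make robustness generalize for every decision problem, and at what rate?* Our contributions are the following.

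(1) We introduce the *corner modulus* of a convex body. Up to constants, it is the worst-case modulus of continuity of the robustness event. It yields guarantees for CRC that need neither continuity nor uniqueness of the decision.

(2) We prove lower bounds against all learners. They show that smoothness of the shape is necessary and sufficient for learnability, and that the corner modulus determines the minimax rate.

(3) We compute the rates for the shapes used in practice, and we find the exact limiting robustness of CRC with boxes in a portfolio problem.

Table 1: Minimax error (robustness shortfall plus excess certificate) for $\beta$-Hölder models on $[0,1]^p$ with $\beta<2p$, in the worst case over decision problems.

| Constraint | Shape | Order of the error |
|---|---|---|
| Robustness | Ellipsoid | $n^{-\beta/(\beta+2p)}$ |
| Robustness | $\ell_a$ ball, $1<a<2$, $k=a/(a-1)$ | $n^{-\beta/(\beta+kp)}$ |
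| Robustness | Regular $m$-gon | $n^{-\beta/(\beta+2p)}+1/m$ |
| Robustness | Box | $1$ |
| Coverage | Any | at most $n^{-\beta/(\beta+p)}+n^{-1/2}\log n$ |

## 2 RELATED WORKS

Johnstone & Cox (2021) and Sun et al. (2023) used conformal coverage to obtain (1), and Kiyani et al. (2025) formulated the minimization of the expected certificate. The closest work is Hu et al. (2026). Their covering-number bounds require a Lipschitz decision map and give the rate $\sqrt{d\log n/n}$ for $d$ parameters. Their alternative bound assumes that the robustness events form a VC class. Wang et al. (2026) learn sets under a CVaR constraint, with a guarantee that also depends on a Lipschitz constant of the decision map. Chen et al. (2026) analyze learned polyhedra under coverage through VC dimension. Our upper bounds involve no regularity constant of the decision map, and they come with matching lower bounds.

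Discontinuous decisions are a known obstacle in predict-then-optimize learning. El Balghiti et al. (2019) handle them through combinatorial dimensions and through the geometry of the *decision* set. Tan et al. (2026) and Caunhye et al. (2026) exploit the regularizing effect of particular robust formulations. We characterize this effect for every shape of *prediction* set. Several of our tools have classical origins. The corner modulus is a variant of the modulus of convexity of the support function, and Lemma 3.1 is the analogue of inequalities of Nordlander (1960) and Figiel (1976). For balls, Theorem 3.1(i) is related to the square-root stability of metric projections (Daniel, 1974). Our lower bound combines a Lagrangian inequality with the hypercube method, as used in boundary estimation (Korostelev & Tsybakov, 1993).

## 3 ROBUSTNESS CONTROL WITH A GENERAL SHAPE

### 3.1 PROBLEM SETUP

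Fix $q\ge2$, $\alpha\in(0,1)$ and $\kappa\ge2$, and put $R=2\kappa$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^q$. Norms without a subscript are Euclidean or operator norms.

A *shape* is a compact convex set $K$ with nonempty interior and $0\in K\subseteq\mathbb B$. A set $U=\mu+AK$ is *admissible* if $\|\mu\|,\|A\|,\|A^{-1}\|\le\kappa$, so that $U\subseteq R\mathbb B$. We identify $U$ with $(\mu,A)$ and use the distance $\|\mu-\mu'\|+\|A-A'\|$. Ellipsoids correspond to $K=\mathbb B$, and boxes to a cube with diagonal $A$.

A *model* $\Theta$ is a collection of measurable maps $\theta:x\mapsto(\mu_\theta(x),A_\theta(x))$ from $\mathcal X=[0,1]^p$ to admissible pairs. It carries the supremum distance over $x$. Let $\mathcal N(\Theta,t)$ be its covering number by closed balls of radius $t$ centered in $\Theta$. Applying (2) to $\mu_\theta(x)+A_\theta(x)K$, with any fixed rule for ties, gives $z_\theta(x)$ and $r_\theta(x)$. As usual, we assume that selections and suprema are measurable.

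Write $\mathrm{Rob}(z,r)$ for the probability in (1), and $\mathrm{Rob}(\theta)=\mathrm{Rob}(z_\theta,r_\theta)$. The population problem is
$$V^*=\inf\{\mathbb E\,r_\theta(X):\theta\in\Theta,\ \mathrm{Rob}(\theta)\ge1-\alpha\}.\tag{3}$$
Let $P_n$ be the empirical measure of $n\ge2$ i.i.d. observations from $P$, and let $f_\theta(x,y)=\mathbb 1\{\phi(y,z_\theta(x))\le r_\theta(x)\}$. CRC with slack $s\ge0$ solves
$$\min_{\theta\in\Theta}P_nr_\theta\quad\text{s.t.}\quad P_nf_\theta\ge1-\alpha-s.\tag{4}$$
The original method has $s=0$. We let $\hat\theta$ be any feasible point within $1/n$ of the infimum, or an arbitrary point of $\Theta$ if (4) is infeasible.

**Condition 3.1.** *The set $\mathcal Z$ is compact and convex in a Euclidean space, and $\phi(y,z)=b(z)^\top y+\psi(z)$. The map $b$ is affine with $0<\|b(z)\|\le1$ on $\mathcal Z$, and $\psi$ is convex and continuous.*

Adding a constant to the loss changes nothing, so we normalize $\min\psi=0$. Then $|r_U|\le R$ for admissible $U$. The portfolio loss $-y^\top z$ on the simplex satisfies Condition 3.1.

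**Condition 3.2.** *Given $X=x$, the label has a density bounded by $\rho(1+\|y\|^2)^{-(q+1)/2}$.*

This allows bounded densities with bounded support. It also allows Gaussian labels whose means, covariances and inverse covariances are bounded.

### 3.2 THE CORNER MODULUS

Let $h_U(u)=\max_{y\in U}u^\top y$. Under Condition 3.1, the labels for which the certificate holds form a supporting halfspace of $U$:
$$S_U=\{y:\phi(y,z_U)\le r_U\}=\{y:u_U^\top y\le h_U(u_U)\},\qquad u_U=\frac{b(z_U)}{\|b(z_U)\|}.\tag{5}$$
Generalization depends on how far this halfspace can turn when $U$ moves slightly.

**Definition 3.1 (Corner modulus).** *For unit vectors $u,v$, let $G_K(u,v)=h_K(u)+h_K(v)-h_K(u+v)$. For $t\ge0$, set*
$$\omega_K(t)=\max\{\angle(u,v):\|u\|=\|v\|=1,\ G_K(u,v)\le t\}.$$

Equivalently,
$$G_K(u,v)=\min_{w\in K}\big\{[h_K(u)-u^\top w]+[h_K(v)-v^\top w]\big\},\tag{6}$$
the least total distance from a point of $K$ to the two supporting hyperplanes. Thus $\omega_K(0)$ is the largest angle between two outer normals at a common point. We call $K$ *smooth* if $\omega_K(0)=0$. By compactness, $\omega_K(t)\downarrow\omega_K(0)$ as $t\downarrow0$.

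**Lemma 3.1.** *Every shape satisfies $\omega_K(\lambda t)\le3\sqrt\lambda\,\omega_K(t)$ for $\lambda\ge1$, and $\omega_K(t)\ge\sqrt t/2$ for $t\le2$. The ball satisfies $\omega_{\mathbb B}(t)\le3\sqrt t$.*

**Theorem 3.1 (Sharp stability).**

*(i) Under Condition 3.1, admissible sets $U,U'$ at distance at most $t$ satisfy*
$$|r_U-r_{U'}|\le t,\qquad\|u_U-u_{U'}\|\le6\kappa^{5/2}\omega_K(t)$$
*for all choices of the minimizers.*

*(ii) For every $t\in(0,1]$, there exist a loss satisfying Condition 3.1 with $\|b\|\ge1/4$, and centers $\mu^0,\mu^1\in2\mathbb B$ at distance at most $t$, with the following property. The sets $U^i=\mu^i+K$ have unique decisions, and*
$$\angle(u_{U^0},u_{U^1})\ge\omega_K(t)/21.$$
*For $K=\mathbb B$, one loss serves all $t$. For nonsmooth $K$, one loss and one unit vector $e$ give an angle of at least $\omega_K(0)/21$ at the centers $\pm te/2$, for all $t$.*

All proofs are in the appendices.

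### 3.3 THEORETICAL RESULTS

Let $H(t)=1+\log\mathcal N(\Theta,t)$. For $t\in(0,1]$, put $t_j=2^jt$, and let $J$ be the first index with $t_J\ge4\kappa$. Define
$$\Gamma_n=\inf_{0<t\le1}\left\{\omega_K(t)+\sum_{j=0}^J\left(\sqrt{\frac{\omega_K(t_j)H(t_j)}n}+\frac{H(t_j)}n\right)\right\}.\tag{7}$$

**Theorem 3.2 (Robustness gap).** *Let $D_n=\sup_\theta|(P_n-P)f_\theta|+\sup_\theta|(P_n-P)r_\theta|$. Under Conditions 3.1 and 3.2, $\mathbb E D_n\le C\Gamma_n$, where $C$ depends only on $q,\kappa,\rho$. With probability at least $1-\eta$, every feasible point of (4) satisfies*
$$\mathrm{Rob}(\theta)\ge1-\alpha-s-C\Gamma_n-C\sqrt{\log(1/\eta)/n}.$$

To measure validity and efficiency together, define
$$\mathrm{Err}(z,r)=\big(1-\alpha-\mathrm{Rob}(z,r)\big)_++\big(\mathbb E\,r(X)-V^*\big)_+.$$
For a learned policy, both terms are evaluated conditionally on the training data.

**Theorem 3.3 (Risk certificate optimality).** *Suppose also that (3) is feasible, and take $s=\sqrt{\log n/(2n)}$. Then $\mathbb E\,\mathrm{Err}(z_{\hat\theta},r_{\hat\theta})\le C\Gamma_n+s$.*

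**Remark 3.1.** For ellipsoids with $H(t)\le d\log(C/t)$ and $d\le n$, choosing $t=d/n$ gives $\Gamma_n=O(\sqrt{d/n})$. This removes the factor $\log n$ multiplying $d$ in the bound of Hu et al. (2026). It also removes their Lipschitz assumptions on the loss and the decision.

**Remark 3.2.** The upper bounds need $b(z)\ne0$ only at decisions that the model selects. Some such condition is necessary for stability. For $\phi(y,z)=zy_1$ on $[0,1]$, the set $S_U$ jumps from a halfspace to $\mathbb R^q$ as $h_U(e_1)$ crosses zero, whatever the shape.

## 4 MINIMAX RATES FOR ROBUSTNESS CONTROL

We now show that the dependence on shape cannot be avoided. A *learner* knows $K$, $\Theta$ and $\phi$. It may randomize and may return any measurable policy $(\hat z,\hat r)$ with $\hat r\ge-R$, whether or not the policy comes from a prediction set. Without a floor, a very negative certificate on a rare set of covariates would make the objective meaningless. Define
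$$\mathfrak M_n(K,\Theta,\phi)=\inf_{(\hat z,\hat r)}\sup_P\mathbb E\,\mathrm{Err}(\hat z,\hat r),\qquad\mathfrak M_n(K,\Theta)=\sup_\phi\mathfrak M_n(K,\Theta,\phi).$$
Here $\phi$ satisfies Condition 3.1, and $P$ satisfies Condition 3.2 and makes (3) feasible. Throughout, $\rho\ge\rho_0(q,\kappa,\alpha)$, a constant fixed in Appendix B.1.

**Theorem 4.1 (Learnability).** *For any shape $K$, the following are equivalent.*

*(a) $K$ is smooth.*

*(b) $\mathfrak M_n(K,\Theta)\to0$ for every totally bounded model $\Theta$.*

*(c) $\mathfrak M_n(K,\Theta)\to0$ for every model that is a $1$-Lipschitz image of $[0,1]$.*

Thus one corner and one real parameter suffice to defeat every learner. To obtain rates, we quantify the richness of the model.

**Definition 4.1.** *A model* shatters *distinct points $x_1,\dots,x_M$ with centers $\mu^0,\mu^1$ if, for each $\sigma\in\{0,1\}^M$, some $\theta$ satisfies $\theta(x_j)=(\mu^{\sigma_j},I)$ for all $j$. The model has* order $\gamma$ *if there are constants $c_\Theta,C_\Theta>0$ such that, for every $t\in(0,1]$:*

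- *$\log\mathcal N(\Theta,t)\le C_\Theta t^{-\gamma}$;*
- *at least $c_\Theta t^{-\gamma}$ points are shattered with any two centers in $2\mathbb B$ at distance at most $t$.*

The admissible maps whose entries have $\beta$-Hölder norm at most $3$ form a model of order $p/\beta$. The entropy bound is classical (van der Vaart & Wellner, 1996, Theorem 2.7.1). For shattering, add to $\mu^0$ disjoint smooth bumps of height $\mu^1-\mu^0$ and width of order $t^{1/\beta}$. Restricting $A_\theta$ to be diagonal does not change the order.

**Theorem 4.2 (Minimax rate).** *Let $\Theta$ have order $\gamma>1/2$. For every shape $K$ and every $n\ge2$,*
$$c\,\Delta_n(K)\le\mathfrak M_n(K,\Theta)\le C\,\Delta_n(K),\qquad\Delta_n(K)=\inf_{0<t\le1}\left\{\omega_K(t)+\frac{t^{-\gamma}}n\right\}.$$
*The constants depend only on $q,\kappa,\alpha,\rho,\gamma,c_\Theta,C_\Theta$, and not on $K$. CRC with the slack of Theorem 3.3 attains the upper bound. For $K=\mathbb B$, the lower bound holds with a single loss for all $n$.*

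By Lemma 3.1, every shape has $\Delta_n(K)\ge c\,n^{-1/(1+2\gamma)}$, and ellipsoids attain this order. No other shape therefore improves on the ellipsoid by more than a constant factor. The next result shows that coverage is nevertheless easier to control.

**Proposition 4.1 (Comparison with coverage).** *Replace the robustness event by $\{Y\in\mu_\theta(X)+A_\theta(X)K\}$ in (3), in (4) and in $\mathrm{Err}$. Under the conditions of Theorem 3.3, for any shape and any model of order $\gamma$, the resulting estimator has expected error at most $C(n^{-1/(1+\gamma)}+n^{-1/2}\log n)$.*

The two problems have different benchmarks, and the robustness benchmark is never larger. Theorem 4.2 gives the statistical cost of competing with it. Calibration on held-out data can restore validity, but the lower bound applies to calibrated procedures as well.

## 5 EXAMPLES

### 5.1 ELLIPSOIDS, NORM BALLS AND POLYGONS

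Appendix C.1 establishes the following estimates. With Theorem 4.2 and Proposition 4.1, they give Table 1.

- **Norm balls.** The $\ell_a$ unit ball with $1<a\le2$ has $\omega_K(t)\asymp t^{1-1/a}$ for $t\le1$. Every exponent in $(0,1/(1+2\gamma)]$ therefore occurs.
- **Polygons.** The regular $m$-gon has $\omega_K(t)\asymp\sqrt t+1/m$ for $t\le1$. A polygon that approximates the disc to tolerance $\epsilon\asymp m^{-2}$, as in Hu et al. (2026, Appendix E.6), leaves a minimax error of order $\sqrt\epsilon$ however large the sample.
- **Rounded shapes.** For $\eta\in(0,1]$, the shape $(1-\eta)K+\eta\mathbb B$ has modulus at most $3\sqrt{t/\eta}$. Any fixed amount of rounding restores the ellipsoidal exponent.

### 5.2 PORTFOLIO OPTIMIZATION WITH BOXES

A cube has $\omega_K(0)=\pi/2$. For CRC itself, failure already occurs on a fixed and very simple distribution. Let $\phi(y,z)=-y^\top z$ on the simplex. Let $X\sim\mathrm{Unif}[0,1]$ and $Y\sim\mathrm{Unif}[-1,0]^q$ be independent. For any fixed $L>0$, consider the boxes
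$$\mathcal U_\theta(x)=\prod_{j=1}^q[-g_j(x),\,1-g_j(x)],\qquad g_j:[0,1]\to[0,1]\text{ is }L\text{-Lipschitz}.$$
Ties are resolved in favor of the asset with the smallest index.

**Theorem 5.1.** *In this problem, CRC with $s=0$, or with any slack tending to zero, satisfies*
$$\mathrm{Rob}(\hat\theta)\longrightarrow1-\alpha^{1/q}\quad\text{almost surely}.$$

For $15$ assets and a nominal level of $90\%$, the limit is about $14.2\%$. Tiny changes of the endpoints let the model select the best asset in hindsight at every training point, so CRC learns the certificate of a clairvoyant investor. The theorem concerns global solutions of (4). It does not contradict the experiments of Hu et al., which use gradient descent with early stopping.

## 6 CONCLUSION AND DISCUSSION

Once coverage is replaced by robustness, the shape of a prediction set governs its statistical behavior. Smooth shapes generalize uniformly over the decision problems considered here, and ellipsoids do so at the best possible rate. Shapes with corners need further restrictions, such as a bound on VC dimension.

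Our matching rates require $\gamma>1/2$, and we have not optimized the dependence on $q$. A particular loss may permit a faster rate than the worst case. Losses that are nonlinear in the label, and the effect of local optimization, remain to be studied.

## A PROOF OF MAIN RESULTS IN SECTION 3

We abbreviate $h_K,G_K,\omega_K$ to $h,G,\omega$.

### A.1 PROOF OF LEMMA 3.1

We first prove a subdivision property.

**Lemma A.1.** *If $G(u,v)\le t$ and $N\ge1$ is an integer, then some unit vectors $u',v'$ satisfy $\angle(u',v')=\angle(u,v)/N$ and $G(u',v')\le2t/N^2$.*

*Proof.* Assume $u\ne v$, and write $\angle(u,v)=2N\delta$, so that $N\delta\le\pi/2$. Let $u=u_{-N},\dots,u_N=v$ be equally spaced along a shortest great-circle arc, and put $h_j=h(u_j)$. For $|j|<N$, define
$$d_j=G(u_{j-1},u_{j+1})=h_{j-1}+h_{j+1}-2h_j\cos\delta\ge0,\qquad a_j=\frac{\sin((N-|j|)\delta)}{\sin\delta}.$$
In $\sum_ja_jd_j$, the coefficient of $h_{\pm N}$ is $1$. By the sine addition formula, the coefficient of $h_j$ vanishes for $0<|j|<N$, and that of $h_0$ is $-2\cos(N\delta)$. Hence
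$$\sum_{|j|<N}a_jd_j=h_{-N}+h_N-2h_0\cos(N\delta)=G(u,v).$$
Since $a_j\ge(2/\pi)(N-|j|)$, the weights sum to at least $N^2/2$. Some $d_j$ is therefore at most $2t/N^2$. ∎

Taking $N=\lceil\sqrt{2\lambda}\rceil\le3\sqrt\lambda$ gives $\omega(\lambda t)\le3\sqrt\lambda\,\omega(t)$. Since $0\in K\subseteq\mathbb B$, we have $G\le2$ and $\omega(2)=\pi$. Thus $\pi\le3\sqrt{2/t}\,\omega(t)$ for $0<t\le2$, which gives the lower bound. Finally, at angle $\vartheta$,
$$G_{\mathbb B}(u,v)=4\sin^2(\vartheta/4)\ge2\vartheta^2/\pi^2,$$
so $\omega_{\mathbb B}(t)\le3\sqrt t$. ∎

### A.2 PROOF OF THEOREM 3.1

By the minimax theorem, every admissible $U$ contains a point $y_U$ with $\phi(y_U,z)\ge r_U$ for all $z$. Equality holds at every minimizer $z_U$. Thus
$$\phi(y_U,z)\ge r_U\quad(z\in\mathcal Z),\qquad u_U^\top y_U=h_U(u_U).\tag{8}$$

**Part (i).** On $\mathbb B$ we have $|h_U-h_{U'}|\le t$. Since $r_U=\min_z\{h_U(b(z))+\psi(z)\}$, it follows that $|r_U-r_{U'}|\le t$.

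Assume by symmetry that $r_{U'}\ge r_U$, and write $u=u_U$ and $u'=u_{U'}$. By (8), $\phi(y_{U'},z_U)\ge r_{U'}\ge r_U$. Therefore
$$u^\top y_{U'}\ge h_U(u)\ge h_{U'}(u)-t,\qquad u'^\top y_{U'}=h_{U'}(u').$$
Write $y_{U'}=\mu'+A'w$ with $w\in K$. Let $\tilde u,\tilde u'$ be the normalizations of $A'^\top u,A'^\top u'$. As $\|A'^\top u\|\ge1/\kappa$,
$$h(\tilde u)-\tilde u^\top w\le\kappa t,\qquad h(\tilde u')-\tilde u'^\top w=0.$$
By (6), $\angle(\tilde u,\tilde u')\le\omega(\kappa t)$. The map $v\mapsto A'^{-\top}v/\|A'^{-\top}v\|$ is $2\kappa^2$-Lipschitz on the unit sphere. Lemma 3.1 now gives $\|u-u'\|\le2\kappa^2\omega(\kappa t)\le6\kappa^{5/2}\omega(t)$.

**Part (ii), general shapes.** Lemma A.1 with $N=7$ gives unit vectors $u,v$ at angle $\vartheta=\omega(t)/7$ with $G(u,v)\le t/24$. Let $e=(u+v)/\|u+v\|$. On $\mathcal Z=[1/4,3/4]$ take
$$b(z)=(1-z)u+\tfrac z2v,\qquad\psi(z)=-(1-z)h(u)-\tfrac z2h(v),$$
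omitting the normalizing constant in $\psi$. Then $1\ge\|b(z)\|\ge e^\top b(z)=(1-z/2)\cos(\vartheta/2)\ge1/4$.

Consider the convex function $F(z)=h(b(z))+\psi(z)$ on $[0,1]$. Sublinearity gives $F\le0$. Evaluating at a minimizer $w$ in (6) gives $F(z)\ge b(z)^\top w+\psi(z)\ge-t/24$. Hence $F$ is $(t/6)$-Lipschitz on $\mathcal Z$.

For the set $K\pm te/2$, the worst-case loss is
$$F(z)\pm\tfrac t2(1-z/2)\cos(\vartheta/2).$$
The added slope has magnitude $(t/4)\cos(\vartheta/2)>t/6$. The unique decisions are therefore $3/4$ and $1/4$, respectively. The vectors $b(1/4)$ and $b(3/4)$ lie on opposite sides of $e$. By concavity of the arctangent, the angle between them is
$$\arctan\!\big(\tfrac57\tan\tfrac\vartheta2\big)+\arctan\!\big(\tfrac15\tan\tfrac\vartheta2\big)\ge\tfrac{16}{35}\vartheta\ge\omega(t)/21.$$
If $\omega(0)>0$, start instead from a pair with $G(u,v)=0$ and $\vartheta=\omega(0)/7$. The loss and the vector $e$ then do not depend on $t$.

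**Part (ii), the ball.** Take
$$\phi(y,z)=y_1z_1+y_2z_2+z_2^2/2,\qquad\mathcal Z=\{z\in\mathbb R^2:\|z\|\le1,\ z_1\ge1/4\}.$$
Let $a_0=1/2$, $a_1=1$ and $\vartheta_i=\arcsin(\sqrt t/(1+a_i))$. Set
$$z^i=a_i(\cos\vartheta_i,\sin\vartheta_i)\in\mathcal Z,\qquad\mu^i=-(\cos\vartheta_i,\sqrt t,0,\dots,0)\in2\mathbb B.$$
The worst-case loss over $\mu^i+\mathbb B$ is the convex function $\mu_1^iz_1+\mu_2^iz_2+\|z\|+z_2^2/2$. At $z^i$ its gradient vanishes, and its Hessian is positive definite because $\sin\vartheta_i\ne0$. So $z^i$ is the unique decision. Finally,
$$\|\mu^0-\mu^1\|\le1-\cos\vartheta_0\le t,\qquad\vartheta_0-\vartheta_1\ge\sqrt t/6\ge\omega_{\mathbb B}(t)/18.\qquad∎$$

### A.3 PROOF OF THEOREM 3.2

Lemma 3.1 gives $t\le C\omega(t)$ for $t\le8\kappa$. We use this throughout.

**Lemma A.2.** *For admissible $U$ and $0<t\le8\kappa$, there is a set $E(U,t)$ that contains $S_U\triangle S_{U'}$ for every admissible $U'$ within distance $t$, and that satisfies*
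$$\int_{E(U,t)}(1+\|y\|^2)^{-(q+1)/2}\,dy\le C\omega(t).$$

*Proof.* Put $\tau_U=h_U(u_U)$. Then $|\tau_U-\tau_{U'}|\le t+R\|u_U-u_{U'}\|$. By Theorem 3.1(i), the vectors $(u_U,\tau_U)$ and $(u_{U'},\tau_{U'})$ are within $C_1\omega(t)$ of each other. In view of (5), we may take
$$E(U,t)=\big\{y:|u_U^\top y-\tau_U|\le C_1\omega(t)\sqrt{1+\|y\|^2}\big\}.$$
The map $y\mapsto(y,-1)/\sqrt{1+\|y\|^2}$ sends the measure in the statement to surface measure on a unit hemisphere in $\mathbb R^{q+1}$. Since $\|(u_U,\tau_U)\|\ge1$, the image of $E(U,t)$ lies within $C_1\omega(t)$ of a hyperplane through the origin. Such a band has area at most $C\omega(t)$. ∎

We use the maximal form of Bernstein's inequality (van der Vaart, 1998, Lemma 19.33). For $N$ functions with $|g|\le B$ and $Pg^2\le v$,
$$\mathbb E\max_g|(P_n-P)g|\le C\left(\sqrt{v\log(1+N)/n}+B\log(1+N)/n\right).\tag{9}$$

Fix $t\in(0,1]$, and let $\Theta_j$ be a minimal $t_j$-cover. The diameter of $\Theta$ is at most $4\kappa$, so $\Theta_J$ is a single point. Given $\theta$, choose $\theta_0\in\Theta_0$ within $t$ of $\theta$. Then choose $\theta_{j+1}\in\Theta_{j+1}$ within $t_{j+1}$ of $\theta_j$, as a function of $\theta_j$ alone. Decompose
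$$f_\theta=(f_\theta-f_{\theta_0})+\sum_{j<J}(f_{\theta_j}-f_{\theta_{j+1}})+f_{\theta_J}.$$

- By Lemma A.2 and Condition 3.2, $|f_\theta-f_{\theta_0}|\le\mathbb 1_E$ for an event $E$ that depends only on $\theta_0$ and has $P(E)\le C\omega(t)$. Hence $|(P_n-P)(f_\theta-f_{\theta_0})|\le2P(E)+|(P_n-P)\mathbb 1_E|$. There are at most $|\Theta_0|$ such events.
- At level $j$ there are at most $|\Theta_j|$ differences. Each is bounded by $1$ and has second moment at most $C\omega(t_{j+1})\le C'\omega(t_j)$.
- The last term contributes at most $n^{-1/2}$. This is absorbed in (7), because $\omega(t_J)=\pi$.

Applying (9) and summing bounds $\mathbb E\sup_\theta|(P_n-P)f_\theta|$ by a constant times the expression in braces in (7).

The same chain applies to $r_\theta$. By Theorem 3.1(i), the first difference is at most $t\le C\omega(t)$. The differences at level $j$ are bounded by $t_{j+1}\le8\kappa$, and $t_{j+1}^2\le C\omega(t_j)$. Also $|r_{\theta_J}|\le R$. Taking the infimum over $t$ gives $\mathbb ED_n\le C\Gamma_n$.

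Changing one observation changes $D_n$ by at most $(1+2R)/n$. McDiarmid's inequality completes the proof. ∎

### A.4 PROOF OF THEOREM 3.3

Choose $\theta^\circ$ feasible for (3) with $Pr_{\theta^\circ}\le V^*+1/n$. By Hoeffding's inequality, it is feasible for (4) with probability at least $1-e^{-2ns^2}=1-1/n$. On this event,
$$\mathrm{Rob}(\hat\theta)\ge1-\alpha-s-D_n,\qquad Pr_{\hat\theta}\le V^*+2D_n+2/n.$$
Off this event the error is at most $1+2R$. Take expectations and use $\Gamma_n\ge1/n$. ∎

## B PROOF OF MAIN RESULTS IN SECTION 4

### B.1 A GENERAL LOWER BOUND

**Proposition B.1.** *There are positive constants $\rho_0,C_0,c$, depending only on $q,\kappa,\alpha$, with the following property. Let $\phi$ satisfy Condition 3.1 with $\|b\|\ge1/4$. Let $\mu^0,\mu^1\in2\mathbb B$ be at distance at most $t\le1$, and suppose that the sets $U^i=\mu^i+K$ have unique decisions. If $\rho\ge\rho_0$ and $\Theta$ shatters $M\ge C_0n\,\omega(t)$ points with these centers, then*
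$$\mathfrak M_n(K,\Theta,\phi)\ge c\,\angle(u_{U^0},u_{U^1}).$$

*Proof.* Write $z^i,r^i,u^i,y^i,S^i$ for the objects attached to $U^i$ in (2), (5) and (8).

**Step 1: two nearby label laws.** Let $\nu^i$ be uniform on $S^i\cap(R+2)\mathbb B$. By (8), this set contains the cylinder
$$\{y^i-\xi u^i+w:\ 0\le\xi\le1,\ w\perp u^i,\ \|w\|\le1\}.$$
Its volume is thus bounded above and below by positive constants. Lemma A.2 gives
$$\mathrm{TV}(\nu^0,\nu^1)\le C\omega(t).\tag{10}$$

Let $u$ be a unit vector at angle $\vartheta$ from $u^i$, and put $g=\vartheta/(2\pi)\le1/2$. We claim that, for some $c_0=c_0(q,\kappa)\in(0,1]$ and every real $m$,
$$\nu^i\{y:u^\top(y-y^i)>m\}\ge c_0\min\{1,(g-m)_+\}.\tag{11}$$
Assume $m<g$, and write $u=u^i\cos\vartheta+e\sin\vartheta$ with a unit vector $e\perp u^i$. Restrict the cylinder to $e^\top w\ge1/2$, which is a fixed fraction of its base. There,
$$u^\top(y-y^i)\ge-\xi\cos\vartheta+\tfrac12\sin\vartheta.$$
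If $\vartheta\le\pi/2$, the right side is at least $g-\xi$, which exceeds $m$ when $\xi<g-m$. If $\vartheta>\pi/2$, it is at least $1/2>m$ when $\xi\ge1/2$. This proves (11).

**Step 2: using up the failure budget.** Put $\lambda=(2R+1)/((1-\alpha)c_0)\ge1$. Let $e_*$ be the direction of the minimum-norm point of the convex set $b(\mathcal Z)$. Then $b(z)^\top e_*\ge1/4$ for all $z$. Let $\nu_*$ be uniform on $4(R+\lambda+3)e_*+\mathbb B$. Since $\psi\ge0$, on this ball
$$\phi(y,z)>R+\lambda+1\quad\text{for every }z.\tag{12}$$
Set $Q^i=(1-\alpha)\nu^i+\alpha\nu_*$. The densities and supports of these laws are bounded in terms of $q,\kappa,\alpha$, which fixes $\rho_0$. Under $Q^i$, the pair $(z^i,r^i)$ fails with probability exactly $\alpha$.

**Step 3: a Lagrangian inequality.** Take any $z\in\mathcal Z$ and $r\ge-R$. Put $u=b(z)/\|b(z)\|$ and $g=\angle(u,u^i)/(2\pi)$. We claim that
$$r-r^i+\lambda\big(Q^i\{y:\phi(y,z)>r\}-\alpha\big)\ge g/4.\tag{13}$$
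If $r\ge R+\lambda+1$, the left side is at least $1$. Otherwise, set $m=(r-\phi(y^i,z))/\|b(z)\|$. The failure event is $\{u^\top(y-y^i)>m\}$, and (8) gives $r-r^i\ge\|b(z)\|m$. By (11) and (12), the left side of (13) is at least
$$r-r^i+(2R+1)\min\{1,(g-m)_+\}.$$
If $g-m\ge1$, this is at least $1$, because $r-r^i\ge-2R$. If $g-m<1$, it is at least
$$\|b(z)\|\big(m+(g-m)_+\big)\ge\|b(z)\|\,g\ge g/4.$$

**Step 4: the hypercube argument.** For $\sigma\in\{0,1\}^M$, define $P_\sigma$ by taking $X$ uniform on the shattered points and $Y\mid X=x_j\sim Q^{\sigma_j}$. The parameter that realizes $\sigma$ is feasible for (3), so $V^*\le M^{-1}\sum_jr^{\sigma_j}$.

For any learner, let $\hat u_j$ be the direction of $b(\hat z(x_j))$. Averaging (13) over $j$ gives, under $P_\sigma$,
$$\lambda\,\mathrm{Err}(\hat z,\hat r)\ge\frac1{8\pi M}\sum_{j=1}^M\angle(\hat u_j,u^{\sigma_j}).\tag{14}$$
Suppose $\sigma,\sigma'$ differ only at $j$. By (10), $\mathrm{TV}(P_\sigma^n,P_{\sigma'}^n)\le Cn\omega(t)/M\le1/2$ once $C_0$ is large enough. Let $\delta=\angle(u^0,u^1)$. Integrating the triangle inequality against the common part of the two sample laws gives
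$$\mathbb E_\sigma\angle(\hat u_j,u^{\sigma_j})+\mathbb E_{\sigma'}\angle(\hat u_j,u^{\sigma'_j})\ge\delta/2.$$
Averaging (14) over $\sigma$ shows that some $P_\sigma$ has expected error at least $\delta/(32\pi\lambda)$. ∎

### B.2 PROOF OF THEOREM 4.1

If $\Theta$ is totally bounded, then (7) gives $\limsup_n\Gamma_n\le\omega(t)$ for each $t\in(0,1]$. For smooth $K$, this implies $\Gamma_n\to0$. The bound of Theorem 3.3 is uniform in $\phi$ and $P$, so (a) implies (b). Clearly (b) implies (c).

Now suppose that $\omega(0)>0$. Take the fixed loss and the vector $e$ from Theorem 3.1(ii), and choose distinct points $x_1,x_2,\dots$. For each $M\ge1$ and each sign pattern of length $M$, define a map as follows. Its matrix is $I$, its center at $x_j$ is $\pm4^{-M}e/2$ for $j\le M$ according to the pattern, and its center is zero elsewhere.

List these maps in order of increasing $M$, join consecutive ones by line segments, and add the limit point. The resulting curve has length at most $\sum_M2^M4^{-M}=1$. It is therefore a $1$-Lipschitz image $\Theta$ of $[0,1]$.

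Given $n$, take $M\ge C_0\pi n$ and $t=4^{-M}$. Proposition B.1 gives $\mathfrak M_n(K,\Theta)\ge c\,\omega(0)/21$. Hence (c) fails. ∎

### B.3 PROOF OF THEOREM 4.2

**Upper bound.** For $t_j\le8\kappa$ we have $H(t_j)\le Ct_j^{-\gamma}$. Lemma 3.1 gives
$$\omega(t_j)H(t_j)\le C\,2^{j(1/2-\gamma)}\,\omega(t)\,t^{-\gamma}.$$
Since $\gamma>1/2$, both sums in (7) are dominated by geometric series. Thus
$$\Gamma_n\le C\inf_{0<t\le1}\left\{\omega(t)+\sqrt{\omega(t)t^{-\gamma}/n}+t^{-\gamma}/n\right\}\le C'\Delta_n(K).$$
Also $\Delta_n(K)\ge cn^{-1/(1+2\gamma)}$, which dominates the slack $s$ up to a constant. Apply Theorem 3.3.

**Lower bound.** The set of $t\in(0,1]$ with $c_\Theta t^{-\gamma}\ge C_0n\,\omega(t)$ is an interval containing all small $t$. Let $t_*$ be its supremum. Theorem 3.1(ii) and Proposition B.1, applied at $t_*/2$, give
$$\mathfrak M_n(K,\Theta)\ge c\,\omega(t_*/2).$$
If $t_*\le1/2$, the defining inequality fails at $2t_*$. Therefore $\Delta_n(K)\le C\omega(2t_*)\le6C\omega(t_*/2)$. If $t_*>1/2$, then $\omega(t_*/2)\ge1/4$, while $\Delta_n(K)\le\pi+1$. The claim follows in both cases. For the ball, the loss from Theorem 3.1(ii) does not depend on $t_*$. ∎

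### B.4 PROOF OF PROPOSITION 4.1

Let $U,U'$ be admissible and within distance $t\le8\kappa$. Then $U'\subseteq U+t\mathbb B$ and $U\subseteq U'+t\mathbb B$. If $y+t\mathbb B\subseteq U$, comparing support functions shows that $y\in U'$. Hence
$$U\triangle U'\subseteq\{y:\mathrm{dist}(y,\partial U)\le t\}.$$
This set has volume at most $Ct$. Indeed, the inner and outer parallel sets of $U$ at distance up to $t$ are convex and lie in $(R+8\kappa)\mathbb B$. Their surface areas are therefore bounded, and the coarea formula applies.

The proofs in A.3 and A.4 now apply to the coverage indicator, with $\omega(t)$ replaced by $t$. The expected error is at most
$$s+Ct+C\sum_{j=0}^J\left(\sqrt{t_j^{1-\gamma}/n}+t_j^{-\gamma}/n\right).$$
Take $t=n^{-1/(1+\gamma)}$. The terms $t_j^{-\gamma}/n$ sum to $O(t)$. The square-root terms sum to $O(t)$ if $\gamma>1$, and to $O(n^{-1/2}\log n)$ otherwise. ∎

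## C PROOF OF RESULTS IN SECTION 5

### C.1 COMPUTATION OF THE MODULI

**Norm balls.** Here $h=\|\cdot\|_k$ with $k=a/(a-1)\ge2$. Put $\bar u=u/\|u\|_k$ and $\bar v=v/\|v\|_k$. The triangle inequality gives
$$G(u,v)\ge\min\{\|u\|_k,\|v\|_k\}\,(2-\|\bar u+\bar v\|_k).$$
Clarkson's inequality states that $\|\bar u+\bar v\|_k^k+\|\bar u-\bar v\|_k^k\le2^k$. With the equivalence of norms, it yields $G(u,v)\ge c\,\angle(u,v)^k$. Conversely, the vectors $e_1\cos\delta\pm e_2\sin\delta$ have
$$G=2(\cos^k\delta+\sin^k\delta)^{1/k}-2\cos\delta\le C\delta^k\qquad(0\le\delta\le\pi/4).$$
Hence $\omega(t)\asymp t^{1/k}$.

**Polygons.** Inscribe the regular $m$-gon in the unit circle. Then $\cos(\pi/m)\mathbb B\subseteq K\subseteq\mathbb B$, so $G_K\ge G_{\mathbb B}-\pi^2/m^2$. Adjacent sides have normals at angle $2\pi/m$. For $t\le1$, Lemma 3.1 gives
$$\max\{2\pi/m,\ \sqrt t/2\}\le\omega_K(t)\le3\sqrt{t+\pi^2/m^2}.$$

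**Rounded shapes.** Support functions add under Minkowski sums. Thus $G_{(1-\eta)K+\eta\mathbb B}=(1-\eta)G_K+\eta G_{\mathbb B}\ge\eta G_{\mathbb B}$, and the modulus is at most $\omega_{\mathbb B}(t/\eta)$. ∎

### C.2 PROOF OF THEOREM 5.1

The worst-case loss is $\sum_jg_j(x)z_j$. Hence $r_\theta=\min_jg_j$, and the decision holds a single asset. Each $-Y_j$ is uniform on $[0,1]$ and independent of $X$, so
$$\mathrm{Rob}(\theta)=Pr_\theta\quad\text{for every }\theta.\tag{15}$$

Let $W=\min_j(-Y_j)$. Its distribution function $F(w)=1-(1-w)^q$ is strictly increasing, concave and Lipschitz on $[0,1]$. Put $a=F^{-1}(1-\alpha)=1-\alpha^{1/q}$.

The functions $r_\theta$ are $L$-Lipschitz with values in $[0,1]$, so they form a totally bounded class in the supremum norm. Since $F$ is Lipschitz, both $\{r_\theta\}$ and $\{\mathbb 1\{W\le r_\theta(X)\}\}$ have finite $L_1(P)$ bracketing numbers at every scale. Both classes therefore obey the uniform strong law (van der Vaart, 1998, Theorem 19.4). All limits below hold almost surely.

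**Upper bound.** Fix a rational $a'\in(a,1)$. Let $j_i$ be the best asset in observation $i$, and define
$$g_j(x)=a'+\min\{L,1-a'\}\cdot\mathrm{dist}\big(x,\{X_i:j_i=j\}\big),$$
where the distance to the empty set is $1$. These functions belong to the model. The $X_i$ are distinct, so at $X_i$ the unique decision is asset $j_i$, and the certificate is $a'$.

The empirical robustness is thus $P_n\{W\le a'\}\to F(a')>1-\alpha$. For large $n$, problem (4) is feasible and has value at most $a'$. The uniform strong law gives $\limsup_nPr_{\hat\theta}\le a'$. Now let $a'\downarrow a$.

**Lower bound.** Every portfolio satisfies $\phi(Y,z)\ge W$. Feasibility of $\hat\theta$, the uniform strong law and Jensen's inequality give
$$1-\alpha-s\le P_n\{W\le r_{\hat\theta}(X)\}\le P(F\circ r_{\hat\theta})+o(1)\le F(Pr_{\hat\theta})+o(1).$$
Hence $\liminf_nPr_{\hat\theta}\ge a$. Together with (15), the two bounds prove the theorem. ∎
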